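# Perfect Proxies Meet Bounded Computation: How Much Robustness Can a Diffusion Model Buy?

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion models are the most useful known source of synthetic data for robust training. We determine how much robustness such a model guarantees to an efficient classifier in the worst case. Consider an $\ell_p$ adversary and data in $\mathbb R^d$ with polynomially bounded second moment and intrinsic entropy $k\le d$. The governing quantity is
$$\kappa=d^{|1/2-1/p|}\,k^{1/\max(p,2)}.$$
From class-conditional denoisers with small score-matching loss, we construct a polynomial-time classifier whose robust accuracy at radius $\epsilon/\tilde O(\kappa)$ is within any fixed constant of the best possible accuracy at radius $\epsilon$.

Assuming one-way functions, the factor $\kappa$ is optimal up to $d^\eta$, for every $\eta>0$ and $k\ge d^\eta$. This holds against all polynomial-size classifiers, even when the denoisers have negligible error at every input and every noise level. The loss is thus essentially $\sqrt k$ in $\ell_2$, but $\sqrt d$ in $\ell_\infty$.

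Under learning parity with noise, the $\ell_\infty$ bound persists for efficient learners when a network with one hidden layer is the exact denoiser. In contrast, assuming one-way functions, exact samplers, likelihoods and autoregressive conditionals are compatible with an exponential loss.

## 1 Introduction

Sehwag et al. (2022) showed that samples from a generative model, which they call a proxy distribution, can substantially improve adversarial training. Diffusion models helped much more than GANs. Their theory bounds the change in average robustness between proxy and real data by a conditional Wasserstein distance, and they estimate proximity by training robust discriminators.

As the proxy improves, this bound tends to zero. It does not say whether an efficient robust classifier can be obtained from the proxy. We therefore ask what remains of the robustness problem once generative modeling has succeeded.

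*Q.1 Does a good generative model yield an efficient robust classifier?* It depends on what the model computes. Gaussian denoisers always do, with a loss of $\tilde O(\kappa)$ in the radius, under a polynomial second-moment bound. The classes may overlap and need not have densities. If one-way functions exist, sampling and likelihood evaluation give no comparable guarantee.

*Q.2 Can a better defense, or a better diffusion model, remove this loss?* Under standard cryptographic assumptions, neither can in the worst case. Our classifier uses randomized smoothing, which is known to lose $\sqrt d$ in $\ell_\infty$. We show that every efficient defense can be forced to lose almost as much.

*Q.3 What can an efficient robust discriminator certify?* Suppose the real and proxy distributions both admit small, accurate denoisers. If efficient discriminators fail at radius $r$, then the robustness of every classifier transfers, with an additive loss of $\tilde O(\kappa r)$ in radius. The construction for Q.2 shows that this factor is also essentially optimal.

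**Contributions.**

- We give an efficient approximation to the optimal robust classifier from denoisers, for every $\ell_p$ norm and any number of classes (Theorem 1).
- Assuming one-way functions, we match its factor up to $d^\eta$ for every $p$ and all $d^\eta\le k\le d$. Under subexponential security, the gap is polylogarithmic (Theorem 2).
- Under the assumptions stated in Section 3, we extend the $\ell_\infty$ bound to exact denoisers (Theorem 3) and separate denoisers from other generative primitives (Proposition 4).
- We derive the corresponding guarantee and limitation for robust discriminators (Theorem 5).

## 2 Turning denoisers into robust classifiers

**Notation.** A task $D$ is the law of $(X,Y)\in\mathbb R^d\times\{1,\dots,K\}$, with known class probabilities $\pi_y$. Binary tasks use labels $0,1$. We write $|\cdot|$ for the Euclidean norm and $Z$ for an independent standard Gaussian vector. Negligible means $d^{-\omega(1)}$, and $\tilde O$ hides logarithmic factors in $d$.

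A *circuit* on $\mathbb R^d$ is a Boolean circuit applied to a clipped fixed-point truncation of its input. This includes finite-precision neural networks.

Fix $p\in[1,\infty]$ and $1\le k\le d$, and put
$$a_p=d^{(1/2-1/p)_+},\qquad b_p=d^{(1/p-1/2)_+}k^{1/\max(p,2)},\qquad \kappa=a_pb_p.$$
Then $|x|\le a_p\|x\|_p$. Let $\Lambda=1$ for $p\le2$ and $\Lambda=\sqrt{\log 2d}$ for $p>2$.

### 2.1 Measuring the classifier, the data and the model

**Definition 1 (Robust accuracy).** For a Borel classifier $h$, let
$$\mathsf{Acc}_r(h,D)=\Pr\big[h(x')=Y\text{ whenever }\|x'-X\|_p\le r\big].$$
We write $\mathsf{Acc}^*_r(D)$ for the supremum over all $h$, efficient or not.

**Definition 2 (Intrinsic entropy).** The task has intrinsic entropy at most $k$ at resolution $\sigma$ if some discrete function $X^\circ$ of $X$ satisfies $H(X^\circ)\le k$ and $\mathbb E|X-X^\circ|^2\le\sigma^2$. By convention, $k=d$ is always admissible.

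For example, it suffices that $e^k$ balls of radius $\sigma$ cover the support. A polynomially Lipschitz image of $[0,1]^{k_0}$ has $k=O(k_0\log d)$ at inverse-polynomial resolution.

The exact denoiser at noise level $t$ is
$$m_y(u,t)=\mathbb E[X\mid X+\sqrt tZ=u,\ Y=y].$$
The score of the noisy class distribution is $(m_y(u,t)-u)/t$. A diffusion model supplies an approximation $\hat m_y$.

**Definition 3 (Score-matching loss).** For noise levels $t_i=T\sigma^2/i$, let
$$\mathsf{Loss}_{\sigma,T}(\hat m)=\frac1{T\sigma^2}\sum_{i=1}^{T-1}\mathbb E\big|(\hat m_Y-m_Y)(X+\sqrt{t_i}Z,t_i)\big|^2.$$

This is a Riemann sum for the usual mean squared score error, integrated over $t\ge\sigma^2$. It constrains each denoiser only on average over noisy examples of its own class.

### 2.2 How much robustness does a diffusion model guarantee?

**Theorem 1 (Robustness from denoising).** Let $\epsilon>0$, $\alpha\in(0,1)$ and $\mathbb E|X|^2\le B^2$. Let $\sigma$ be the largest power of two not exceeding $\alpha\epsilon/(3\Lambda b_p)$, and let $T=\lceil B^2/(\alpha\sigma)^2\rceil$. Suppose that $D$ has intrinsic entropy at most $k$ at resolution $\sigma$, and that $\mathsf{Loss}_{\sigma,T}(\hat m)\le\alpha^2$.

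Then a randomized algorithm outputs a deterministic classifier $h$ with
$$\mathbb E\,\mathsf{Acc}_r(h,D)\ge\mathsf{Acc}^*_\epsilon(D)-10\alpha,\qquad r=\frac{\alpha^2\epsilon}{6\Lambda\kappa}.$$
Constructing and evaluating $h$ take $\mathrm{poly}(d,K,B/\epsilon,1/\alpha)$ arithmetic operations and denoiser calls. If the maps $\hat m_y(\cdot,t_i)$ are circuits of size $M$, then $h$ is a circuit of size polynomial in these parameters and $M$.

The adversary is unbounded and knows all the random choices of the algorithm. The classifier adds noise, selects the class whose denoiser best predicts the noisy observations, and thresholds the resulting vote. All proofs are in Appendix A.

## 3 Limits of generative models in robust classification

Cryptographic security below is against polynomial-size circuits unless stated otherwise.

### 3.1 Can any efficient defense do better?

**Theorem 2 (Matching lower bound).** Assume one-way functions exist. Fix $p\in[1,\infty]$ and $\eta\in(0,1)$. For all large $d$ and $d^\eta\le k\le d$, there are a balanced binary task $D$ and radii $\epsilon\ge1/d$ and $r>0$ such that
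$$\epsilon/r\ge\kappa/d^\eta$$
and the following hold.

1. $X$ is discrete, $H(X)\le k$ and $\mathbb E|X|^2\le\mathrm{poly}(d)$. A polynomial-size circuit samples $D$ with negligible total variation error.
2. Given an $O(d)$-bit description of $D$, one can compute $m_y(u,t)$ with negligible Euclidean error at **every** rational $u$ and $t>0$. The time is polynomial in $d$ and the input length.
3. $\mathsf{Acc}^*_\epsilon(D)\ge1-d^{-\omega(1)}$.
4. Every polynomial-size circuit family has $\mathsf{Acc}_r(h,D)\le\frac12+d^{-\omega(1)}$.

If subexponentially secure pseudorandom generators exist, both occurrences of $d^\eta$ can be replaced by a fixed power of $\log d$.

The attack is one fixed coordinate projection. Item 4 rules out the existence of a small robust classifier, so it holds for any training procedure and any amount of real or synthetic data.

For constant $\alpha$, and up to the slack in Theorems 1 and 2, the worst-case loss is as follows.

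| Threat model | $\ell_1$ | $\ell_2$ | $\ell_\infty$ |
|---|---|---|---|
| Factor lost in the radius | $\sqrt{dk}$ | $\sqrt k$ | $\sqrt d$ |

**Exact denoisers do not help in $\ell_\infty$.** The next result removes even the negligible denoising error. It assumes decisional learning parity with noise (LPN): $(A,Az+e)$ is indistinguishable from uniform, where $A\in\mathbb F_2^{10n\times n}$ and $z$ are uniform and $e$ has independent $\mathrm{Bernoulli}(1/20)$ entries.

**Theorem 3 (Hardness with an exact model).** Assume LPN, let $p=\infty$, and fix $\eta>0$. There is an efficiently generated random binary task such that:

1. Each class is an affine image of independent bits. At every noise level, its exact denoiser is a network with one hidden layer of at most $d$ sigmoid units.
2. With probability $1-d^{-\omega(1)}$, we have $\mathsf{Acc}^*_{1/3}(D)\ge1-d^{-\omega(1)}$.
3. Every polynomial-time learner, given the full description of $D$, outputs a circuit with expected robust accuracy at most $\frac12+o(1)$ at radius $d^{\eta-1/2}$.

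### 3.2 Comparison across generative models

GANs supply samples, while likelihood-based, autoregressive and masked models also supply probabilities or conditionals. None of these abilities can replace denoising in Theorem 1. The following is a simple variant of the constructions of Bubeck et al. (2019) and Degwekar et al. (2019).

**Proposition 4.** Assume one-way functions exist. There is a binary task for which polynomial-size circuits classify clean inputs perfectly, evaluate likelihoods exactly, and sample exactly conditional on any subset of coordinates. For every $p$, it has $\mathsf{Acc}^*_{1/3}=1$. Yet polynomial-size circuits have robust accuracy at most $\frac12+d^{-\omega(1)}$ at radius $d2^{-d}$.

### 3.3 What do efficient robust discriminators certify?

Let $D$ and a proxy $\tilde D$ have the same class probabilities. Let $E_y$ be the balanced binary task of distinguishing $D\mid y$ from $\tilde D\mid y$. Robust accuracy on $E_y$ is the class-conditional form of the robust discrimination accuracy that underlies the ARC metric of Sehwag et al.

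**Theorem 5 (Certifying transfer).**

(a) Suppose every $E_y$ satisfies the hypotheses of Theorem 1 with denoiser circuits of size $M$. Let $r$ and $M'$ be the radius and circuit size given by that theorem. If every circuit of size $M'$ has robust accuracy at most $\frac12+\alpha$ on every $E_y$ at radius $r$, then every classifier $h$ and every $\rho\ge0$ satisfy
$$\mathsf{Acc}_\rho(h,D)\ge\mathsf{Acc}_{\rho+3\epsilon}(h,\tilde D)-22\alpha.$$

(b) With the assumptions and radii of Theorem 2, there are $D,\tilde D$ for which every $E_y$ satisfies items 1, 2 and 4 of that theorem, but some polynomial-size $h$ has
$$\mathsf{Acc}_\epsilon(h,\tilde D)\ge1-d^{-\omega(1)},\qquad \mathsf{Acc}_0(h,D)\le\tfrac12+d^{-\omega(1)}.$$

Part (a) needs the denoisers only to exist. Its conclusion also covers inefficient classifiers.

## 4 Related work

**Proxy distributions.** Sehwag et al. (2022) and Gowal et al. (2021) demonstrated the value of generated data for robust training. Odunlami et al. (2026) study statistical conditions for transfer from synthetic data. Bhagoji et al. (2019) and Pydi and Jog (2020) characterize unrestricted robust discrimination through optimal transport. Our obstruction is computational and remains for an essentially perfect proxy.

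**Smoothing and diffusion defenses.** Our classifier combines randomized smoothing (Cohen et al., 2019) with classification by denoising loss, as does that of Chen et al. (2024). Carlini et al. (2023) combine smoothing with a diffusion denoiser and a separate classifier. These works certify individual predictions, whereas Theorem 1 compares with the optimal robust classifier.

Głuch and Urbanke (2020) make such a comparison for separable binary tasks in $\ell_2$, using random partitions and doubling dimension. They start from an accurate clean classifier, which by Proposition 4 cannot suffice for a general polynomial-time result. Blum et al. (2020) and Yang et al. (2020) prove $\sqrt d$ barriers for smoothing itself.

**Likelihoods from denoisers.** Lemma 7 uses a known argument based on the I-MMSE identity; see Kong et al. (2023) and Reeves and Pfister (2025). Chewi et al. (2025) reduce density estimation to score estimation.

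**Computational hardness.** Bubeck et al. (2019) and Degwekar et al. (2019) construct tasks on which an adversary erases an easy feature and leaves a cryptographic one. We use the same principle. Their results do not provide denoisers, and Theorem 1 shows that denoisers limit how large the gap can be.

**Comparison with Gupta et al. (2024).** This is the closest construction to Theorem 2. They prove that posterior sampling can be hard when scores are accurate in mean square. We take from them the idea of storing a cryptographic value in the phases of discrete Gaussians, next to its preimage.

We add two ingredients. Repeating and spreading the two blocks produces the exponent that matches Theorem 1 for every $p$ and $k$. A background component of negligible mass makes the denoiser computable everywhere, including at attacked inputs. Bruna and Han (2024) observe that posterior sampling can be hard for product priors with exact denoisers, which is related to Theorem 3.

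## 5 Discussion and broader outlook

Successful denoising implies that the data admit an efficient classifier within a known factor of the optimal radius. Successful sampling does not. Low intrinsic entropy makes this factor small in $\ell_2$ but leaves it essentially unchanged in $\ell_\infty$.

These are worst-case statements. The hard tasks are artificial, and our results do not predict benchmark accuracies. They show that a better general guarantee must use some property of natural data beyond low entropy and easy denoising. We leave open whether the $\sqrt k$ lower bound in $\ell_2$ holds when denoisers are efficiently computable to arbitrary precision.

## References

- Bhagoji, Cullina, Mittal. Lower bounds on adversarial robustness from optimal transport. NeurIPS 2019.
- Blum, Dick, Manoj, Zhang. Random smoothing might be unable to certify $\ell_\infty$ robustness for high-dimensional images. JMLR 2020.
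- Bruna, Han. Provable posterior sampling with denoising oracles via tilted transport. NeurIPS 2024.
- Bubeck, Lee, Price, Razenshteyn. Adversarial examples from computational constraints. ICML 2019.
- Carlini et al. (Certified!!) Adversarial robustness for free! ICLR 2023.
- Chen et al. Diffusion models are certifiably robust classifiers. NeurIPS 2024.
- Chewi, Kalavasis, Mehrotra, Montasser. DDPM score matching and distribution learning. Preprint, 2025.
- Cohen, Rosenfeld, Kolter. Certified adversarial robustness via randomized smoothing. ICML 2019.
- Degwekar, Nakkiran, Vaikuntanathan. Computational limitations in robust classification and win-win results. COLT 2019.
- Głuch, Urbanke. Constructing a provably adversarially-robust classifier from a high accuracy one. AISTATS 2020.
- Gowal et al. Improving robustness using generated data. NeurIPS 2021.
- Guo, Shamai, Verdú. Mutual information and minimum mean-square error in Gaussian channels. IEEE Trans. Inf. Theory 2005.
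- Gupta, Jalal, Parulekar, Price, Xun. Diffusion posterior sampling is computationally intractable. ICML 2024.
- Håstad, Impagliazzo, Levin, Luby. A pseudorandom generator from any one-way function. SIAM J. Comput. 1999.
- Kong, Brekelmans, Ver Steeg. Information-theoretic diffusion. ICLR 2023.
- Naor. Bit commitment using pseudorandomness. J. Cryptology 1991.
- Odunlami, Riedlinger, Gottschalk. When does training on synthetic data provably work? arXiv:2610.28036, 2026.
- Pydi, Jog. Adversarial risk via optimal transport and optimal couplings. ICML 2020.
- Reeves, Pfister. Information-theoretic proofs for diffusion sampling. Preprint, 2025.
- Sehwag et al. Robust learning meets generative models: Can proxy distributions improve adversarial robustness? ICLR 2022.
- Yang et al. Randomized smoothing of all shapes and sizes. ICML 2020.

## A Theoretical results

We use two published results.

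- **I-MMSE** (Guo et al., 2005). If $\mathbb E|X|^2<\infty$, then $\mathrm{mmse}(\tau)=\mathbb E|X-\mathbb E[X\mid\sqrt\tau X+Z]|^2$ is nonincreasing, and $I(X;\sqrt\tau X+Z)=\frac12\int_0^\tau\mathrm{mmse}(s)\,ds$.
- **Pseudorandom generators** (Håstad et al., 1999). If one-way functions exist, there is a polynomial-time map $G$ from $n$ bits to $3n$ bits whose output on a uniform input is indistinguishable from uniform.

### A.1 Proof of Theorem 1

*Sketch of the proof.* Noise of size $\sigma$ can be undone to within $\epsilon$ with high probability. The best accuracy under noise is therefore nearly $\mathsf{Acc}^*_\epsilon$ or better. The denoisers give explicit likelihoods that nearly attain it, and smoothing converts accuracy under noise into robust accuracy.

**Lemma 6.** Let $U=X+\sigma Z$ and $W=X-\mathbb E[X\mid U]$. Then $\mathbb E\|W\|_p\le3\Lambda b_p\sigma$.

*Proof.* If $k=d$, then $\mathbb E|W|^2\le\mathbb E|X-U|^2=k\sigma^2$. Otherwise,
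$$I(X;U)\le H(X^\circ)+I(X;U\mid X^\circ)\le k+\frac{\mathbb E|X-X^\circ|^2}{2\sigma^2}\le k+\frac12,$$
and I-MMSE gives $\mathbb E|W|^2\le2\sigma^2I(X;U)$. In both cases $\mathbb E|W|\le\sqrt{3k}\,\sigma$.

For $p\le2$, conclude using $\|W\|_p\le d^{1/p-1/2}|W|$. For $p>2$, the identity $W=\sigma(\mathbb E[Z\mid U]-Z)$ gives $\mathbb E\|W\|_\infty\le2\sigma\sqrt{2\log2d}$. Apply Hölder's inequality to $\|W\|_p\le|W|^{2/p}\|W\|_\infty^{1-2/p}$. ∎

Take $T$ observations $V_i=X+\sigma\sqrt TZ_i$ with independent noises. The mean $\bar V_i$ of the first $i$ observations has noise variance $t_i$. Let $P_y$ be the law of $V=(V_1,\dots,V_T)$ given $Y=y$.

Define an explicit density $Q_y$ by
$$V_{i+1}\mid V_1,\dots,V_i\ \sim\ N(\hat x_{y,i},T\sigma^2I),\qquad \hat x_{y,0}=0,\quad\hat x_{y,i}=\hat m_y(\bar V_i,t_i).$$

**Lemma 7.** $\sum_y\pi_y\mathrm{TV}(P_y,Q_y)\le\alpha$.

*Proof.* Condition on $Y=y$ and put $\lambda=1/(T\sigma^2)$. The noise $Z_{i+1}$ is independent of $(X,\hat x_{y,i})$, and $\bar V_T$ is sufficient for $X$. Hence
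$$\mathrm{KL}(P_y\|Q_y)=\mathbb E\log\frac{P(V\mid X)}{Q_y(V)}-I(X;V)=\frac\lambda2\sum_{i=0}^{T-1}\mathbb E|X-\hat x_{y,i}|^2-\frac12\int_0^{T\lambda}\mathrm{mmse}(s)\,ds.$$
For $i\ge1$, orthogonality gives
$$\mathbb E|X-\hat x_{y,i}|^2=\mathrm{mmse}(i\lambda)+\mathbb E|(\hat m_y-m_y)(\bar V_i,t_i)|^2.$$
By monotonicity, $\lambda\,\mathrm{mmse}(i\lambda)\le\int_{(i-1)\lambda}^{i\lambda}\mathrm{mmse}(s)\,ds$. Averaging over $y$ now yields
$$\sum_y\pi_y\mathrm{KL}(P_y\|Q_y)\le\frac{B^2}{2T\sigma^2}+\frac12\mathsf{Loss}_{\sigma,T}(\hat m)\le\alpha^2.$$
Pinsker's and Jensen's inequalities finish the proof. ∎

*Full proof of Theorem 1.*

**Accuracy under noise.** Lemma 6 and Markov's inequality give $\|X-\mathbb E[X\mid\bar V_T]\|_p\le\epsilon$ with probability at least $1-\alpha$. For any classifier $h^*$, the rule $h^*(\mathbb E[X\mid\bar V_T])$ thus has accuracy at least $\mathsf{Acc}_\epsilon(h^*,D)-\alpha$.

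Let $f(V)=\arg\max_y\pi_yQ_y(V)$. This rule is optimal when the class distributions are $Q_y$. By Lemma 7, replacing $P_y$ with $Q_y$ changes the accuracy of any rule by at most $\alpha$. Therefore
$$\Pr[f(V)=Y]\ge\mathsf{Acc}^*_\epsilon(D)-3\alpha.\tag{1}$$

**Smoothing.** For $x\in\mathbb R^d$ and $0\le y\le K$, define
$$F_y(x)=\Pr\big[f\big((x+\sigma\sqrt TZ_i)_{i\le T}\big)\le y\big].$$
The observation laws at $x$ and $x'$ have KL divergence $|x-x'|^2/(2\sigma^2)$. Consequently,
$$|F_y(x)-F_y(x')|\le|x-x'|/(2\sigma).\tag{2}$$

Let $\Gamma$ be a dyadic grid covering $[-B/\alpha-\sigma,B/\alpha+\sigma]^d$, with spacing between $\alpha\sigma/(2\sqrt d)$ and $\alpha\sigma/\sqrt d$. Write $[x]$ for clipping and truncation to $\Gamma$.

Draw and fix $N=\lceil\alpha^{-2}\log(2K|\Gamma|)\rceil$ independent noise sequences. Let $\hat F_y$ be the resulting empirical version of $F_y$. Hoeffding's maximal inequality gives
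$$\mathbb E\Delta\le\alpha,\qquad\text{where }\Delta=\max_{y,\ x\in\Gamma}|\hat F_y(x)-F_y(x)|.$$
Finally, draw and fix a uniform $\theta\in(0,1]$, and output
$$h(x)=\min\{y:\hat F_y([x])\ge\theta\}.$$
A prediction uses at most $NTK$ denoiser calls.

**Robustness.** Suppose $|x|\le B/\alpha$ and $\|x'-x\|_p\le r$. Since $a_pr\le\alpha\sigma$, we have $|[x']-x|\le2\alpha\sigma$. By (2), $|\hat F_y([x'])-F_y(x)|\le\alpha+\Delta$ for every $y$. Thus $h$ equals $y$ on the whole ball around $x$ whenever
$$F_{y-1}(x)+\alpha+\Delta<\theta\le F_y(x)-\alpha-\Delta.$$
This event has probability at least $F_y(x)-F_{y-1}(x)-4\alpha$.

Now $\mathbb E[F_Y(X)-F_{Y-1}(X)]=\Pr[f(V)=Y]$ and $\Pr[|X|>B/\alpha]\le\alpha$. Together with (1), this gives $\mathbb E\,\mathsf{Acc}_r(h,D)\ge\mathsf{Acc}^*_\epsilon(D)-8\alpha$.

**Finite precision.** For circuit denoisers, let $f$ read only truncations of the $V_i$ and $\bar V_i$. With polynomially many bits, clipping has probability at most $\alpha$. When there is no clipping, $f$ can maximize $\log(\pi_yQ_y(V))$ to within $\alpha$. Each of these two changes costs at most $\alpha$ in (1).

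Inequality (2) holds for any $f$. For $x\in\Gamma$, the required truncations are computed exactly from $x$ and truncations of the fixed noise vectors and their running means. Hence $h$ is a polynomial-size circuit, and the total loss is at most $10\alpha$. ∎

### A.2 Proof of Theorem 2

*Sketch of the proof.* An input has two blocks. The *carrier* stores a commitment to the label, and the *key* opens it. An adversary can erase the key cheaply, but changing the commitment is expensive. Gaussian noise destroys the blocks in the opposite order, so the denoiser never has to recover a key from its commitment. A rare background component preserves this property at atypical inputs.

*Full proof.* Let $n$ be large, with $n^2\le k\le d\le2^n$. We use
$$\epsilon=b_p/n^2,\qquad r=n^3/a_p,\qquad\text{so that }\epsilon/r=\kappa/n^5.$$
For the first statement, take $n=\lfloor d^{\eta/5}\rfloor$. If $G$ has advantage at most $2^{-n^c}$ against size $2^{n^c}$ for some $c\in(0,1]$, take $n=\lceil(\log_2d)^{2/c}\rceil$ instead. In both cases $2^{-n}$ is negligible, and so is the advantage of any circuit of size $\mathrm{poly}(d)$.

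**Construction.** Regard $G$ as a map $\{\pm1\}^n\to\{0,1\}^{3n}$. Following Naor (1991), fix $w\in\{0,1\}^{3n}$ that is not of the form $G(z)\oplus G(z')$. It exists by counting.

Put $S=n^2$, $L=\lfloor k/n^2\rfloor$ and $\delta=2^{-n}$. For a bit $\beta$, let $\gamma_\beta$ be the distribution on $2\mathbb Z+\beta$ with weights proportional to $e^{-x^2/(2n^2)}$.

Given a uniform label $y$, draw $(z,c)$ in one of two ways.

- *Regular example, with probability $1-\delta$:* take $z$ uniform in $\{\pm1\}^n$ and $c=G(z)\oplus yw$.
- *Background example, with probability $\delta$:* take $z\in\{-1,0,1\}^n$ and $c\in\{0,1\}^{3n}$ independent and uniform.

The key is $Sz$. The carrier $C\in\mathbb Z^{3nL}$ consists of $L$ independent samples from $\gamma_{c_j}$ for each $j$.

We embed $(Sz,C)$ in $\mathbb R^d$ by a Euclidean isometry $J$. It repeats every coordinate of one block $q$ times, scales that block by $q^{-1/2}$, and pads with zeros. The repeated block is the key if $p\ge2$ and the carrier if $p<2$. Here $q$ is the largest power of four for which that block occupies at most $d/2$ coordinates. Repetition multiplies its $\ell_p$ norm by $q^{1/p-1/2}$. Set $X=J(Sz,C)$, whose coordinates are dyadic rationals.

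**Item 1.** Each $\gamma_\beta$ has second moment $O(n^2)$, and hence entropy $O(\log n)$. Therefore
$$H(X)\le O(n)+O(nL\log n)\le n^2L\le k.$$
The moment bound is immediate. Truncating and rounding the weights of $\gamma_\beta$ gives the sampler.

**Item 3.** Let $A_y$ be the support of the regular examples of class $y$. By the choice of $w$, points of $A_0$ and $A_1$ have different strings $c$. Their carriers thus differ by at least one in at least $L\ge k/(2n^2)$ coordinates.

For $p\ge2$, their distance is at least $L^{1/p}\ge b_p/(\sqrt2n)$. For $p<2$, we have $qL\ge d/(24n)$, and the distance is at least
$$L^{1/p}q^{1/p-1/2}=\sqrt L\,(qL)^{1/p-1/2}\ge b_p/(7n^{3/2}).$$
Both bounds exceed $2\epsilon$ for large $n$. Choosing the nearer of $A_0$ and $A_1$ gives robust accuracy at least $1-\delta$.

**Item 4.** The adversary sets the key to zero. For $p<2$, this costs at most $Sn=r$. For $p\ge2$, we have $q\ge d/(8n)$, and the cost is at most
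$$Sn^{1/p}q^{1/p-1/2}\le S\sqrt{8n}/a_p\le r.$$

Given a circuit $h$, define a test on strings $g\in\{0,1\}^{3n}$. It draws a uniform $y$, samples $C$ from $c=g\oplus yw$, and accepts if $h(J(0,C))=y$.

If $g$ is uniform, then $C$ is independent of $y$, so the test accepts with probability $1/2$. If $g=G(z)$ for uniform $z$, it accepts with probability at least $\mathsf{Acc}_r(h,D)-\delta$, up to negligible sampling error. Security of $G$ proves item 4.

**Item 2.** Since $J$ is an isometry, it suffices to denoise $J^\top u$ in the original coordinates and then apply $J$. Denote the noisy key by $(u_1,\dots,u_n)$. The posterior weight of $(z,c)$ is proportional to its prior weight times $\Phi(z)\Psi(c)$, where
$$\Phi(z)=\prod_{i\le n}e^{-(u_i-Sz_i)^2/(2t)}$$
and $\Psi(c)$ is the likelihood of the noisy carrier. Both factor over the coordinates of $z$ and $c$.

For one carrier observation $s$, put
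$$\mu=\frac{n^2s}{n^2+t},\qquad v=\frac{n^2t}{n^2+t},\qquad\Theta_\beta(\mu,v)=\sum_{x\in2\mathbb Z+\beta}e^{-(x-\mu)^2/(2v)}.$$
Completing the square shows that its likelihood given the bit $\beta$ is $\Theta_\beta(\mu,v)/\Theta_\beta(0,n^2)$, up to a factor independent of $\beta$. The posterior mean of that coordinate given $\beta$ is
$$\mu+v\,\partial_\mu\log\Theta_\beta(\mu,v).\tag{3}$$
This mean is nondecreasing in $\mu$, and by symmetry it equals $\mu$ at every integer. It is therefore always within one of $\mu$.

*Case $t\ge n^2$.* Here $n^2/2\le v\le n^2$. Poisson summation gives
$$\Theta_\beta(\mu,v)=\sqrt{\pi v/2}\,\Big(1+2\sum_{j\ge1}e^{-\pi^2j^2v/2}\cos\big(\pi j(\mu-\beta)\big)\Big).$$
Uniformly in the observation, (3) equals $\mu+O(n^2e^{-2n^2})$. Moreover, $\Psi(c)$ is independent of $c$ up to a factor $1+O(de^{-2n^2})$.

We output $\mu$ for each carrier coordinate, and we denoise the key using only $u_1,\dots,u_n$. The prior of $z$ is a mixture of two product distributions, so this posterior mean is explicit. The total error is $\mathrm{poly}(d)e^{-2n^2}$.

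*Case $t<n^2$.* Let $\hat z_i=\operatorname{sign}(u_i)$, with $\operatorname{sign}(0)=1$. In the posterior, keep all background terms and the single regular term with $z=\hat z$.

Consider a discarded regular term $(z,c)$. Some coordinate $i$ has $z_iu_i\le0$. Let $z'$ be obtained by setting that coordinate to zero. Then
$$\Phi(z)/\Phi(z')=e^{-(S^2-2Sz_iu_i)/(2t)}\le e^{-n^2/2}.$$
The background term $(z',c)$ has the same factor $\Psi(c)$ and has prior weight $\delta3^{-n}2^{-3n}=48^{-n}$. Its posterior probability is at most one. The discarded term therefore has posterior probability at most $2^{-n}48^ne^{-n^2/2}$.

Summing over $z$, the discarded mass is at most $48^ne^{-n^2/2}$, for every observation. By the bound following (3), the conditional means of different terms are within $O(S\sqrt d)$ of one another. Discarding these terms thus changes the posterior mean by $e^{-\Omega(n^2)}$. What remains is a mixture of two product distributions, whose weights and means are explicit.

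In both cases we compute with logarithms of the weights. Since $v\le n^2$, each sum $\Theta_\beta$ and its mean need only the $\mathrm{poly}(n)$ terms nearest to $\mu$. This gives error at most $2^{-n}$ in polynomial time. ∎

**Remark.** This task satisfies the hypotheses of Theorem 1 with circuit denoisers, for constant $\alpha$ and large $d$. The Jacobian of $m_y$ is the posterior covariance divided by $t$. The key is bounded, and each carrier coordinate has posterior second moment $O(n^2)$ about its $\mu$. Hence $m_y$ is $\mathrm{poly}(d)/t$-Lipschitz. The inputs have Gaussian tails, so clipping and truncating them gives circuits with negligible score-matching loss.

### A.3 Proof of Theorem 3

Draw $A\in\{0,1\}^{10n\times n}$ and $w\in\{0,1\}^{10n}$ uniformly. This pair describes the task. Let $z,e$ be as in LPN. Let $\xi$ be uniform on $\{0,\dots,2^b-1\}^{10n}$, where $10n^3\le2^b<20n^3$. The carrier is the following vector, computed over the integers:
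$$C=Az+e+2\xi+yw.$$

Collect $z$, $e$ and the binary digits of $\xi$ into a vector $\omega$ of $N=O(n\log n)$ independent bits. Then $C=M\omega+yw$ for a matrix $M$ with entries of size $\mathrm{poly}(n)$. Choose $S=\mathrm{poly}(n)$ larger than $\|M\|_{\mathrm{op}}$, and let the key be
$$(S^2I-M^\top M)^{1/2}\omega.$$
Repeat the key $q=\lfloor(d-10n)/N\rfloor$ times with scaling $q^{-1/2}$, append $C$, and pad with zeros.

**Item 1.** We have $X=W\omega+y\bar w$, where $\bar w$ is $w$ placed in the carrier block and $W^\top W=S^2I$. The bits of $\omega$ therefore remain independent in the posterior. If $o$ is their vector of prior log-odds, then
$$m_y(u,t)=y\bar w+W\operatorname{sigmoid}\Big(o+\frac{W^\top(u-y\bar w)-\frac12S^2\mathbf 1}{t}\Big).$$

**Item 2.** By Hoeffding's inequality, except with probability $2^ne^{-1.8n}$, the string $w$ has Hamming distance greater than $2n$ from the column space of $A$ over $\mathbb F_2$. Also, $e$ has weight at most $n$ with probability $1-e^{-\Omega(n)}$. Two examples with such noise and opposite labels have different carriers modulo two. Their $\ell_\infty$ distance is therefore at least one.

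**Item 3.** Erasing the key costs at most $S\sqrt{N/q}\le\mathrm{poly}(n)/\sqrt d$. This is at most $d^{\eta-1/2}$ when $n$ is a sufficiently small power of $d$.

Write $Az+e+yw=c+2j$, where $c$ is binary and the entries of $j$ lie in $[0,n]$. Shifting $\xi$ by $j$ changes its law by at most $10n^2/2^b\le1/n$ in total variation. We may thus replace $C$ by $c+2\xi$ at a cost of $1/n$.

Given an LPN challenge $(A,g)$, draw $w,y,\xi$ and run the learner on $(A,w)$. Test whether its classifier predicts $y$ from the zero key and the carrier $(g\oplus yw)+2\xi$. For uniform $g$, the success probability is $1/2$. LPN therefore bounds the expected robust accuracy by $1/2+1/n+d^{-\omega(1)}$. ∎

### A.4 Proof of Proposition 4

Take $n=\lfloor d/3\rfloor$ and $G,w$ as in Appendix A.2. For uniform $y,z$, pad $c=G(z)\oplus yw$ with zeros to length $d$. Let $\nu\in[0,1)$ be the $(n+1)$-bit binary fraction encoding $(y,z)$, and set
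$$X_j=c_j+2^{-d}\nu\qquad(1\le j\le d).$$
Any single coordinate reveals $(y,z)$, and hence the entire example. This gives the classifier, the likelihood and all conditional samplers.

The classes are at distance at least $1-2^{-d}>2/3$. Removing the fractional parts costs at most $d2^{-d}$ and leaves only $c$. By security of $G$, no polynomial-size circuit predicts $y$ from $c$ with non-negligible advantage. ∎

### A.5 Proof of Theorem 5

**(a)** Theorem 1 and the hypothesis imply $\mathsf{Acc}^*_\epsilon(E_y)\le\frac12+11\alpha$. Let $g(x)$ be the $\ell_p$ distance from $x$ to $\{h\ne y\}$. Consider the discriminator that answers "real" exactly when $g(x)\le\rho+\epsilon$.

At a real point where $h$ is not $\rho$-robustly correct, we have $g\le\rho$. At a proxy point where $h$ is $(\rho+3\epsilon)$-robustly correct, we have $g\ge\rho+3\epsilon$. The discriminator is $\epsilon$-robustly correct at both kinds of point. Hence
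$$1-\mathsf{Acc}_\rho(h,D\mid y)+\mathsf{Acc}_{\rho+3\epsilon}(h,\tilde D\mid y)\le1+22\alpha.$$
Average over $y$.

**(b)** Let $D\mid0$ and $\tilde D\mid0$ be classes $0$ and $1$, respectively, of the task in Appendix A.2. In both $D$ and $\tilde D$, let class $1$ have probability $1/2$ and be concentrated at $(\lceil S+4\epsilon\rceil,0,\dots,0)$. Then $E_0$ is the task of Theorem 2, and $E_1$ satisfies items 1, 2 and 4 trivially.

Use a truncation that is exact on unclipped data points and moves any unclipped input by less than $\epsilon/2$. Choose its range so that clipping has negligible probability. Let $h$ output $1$ exactly when the truncated input has first coordinate greater than $S+2\epsilon$, or is unclipped and lies in $A_0$. Membership in $A_0$ is tested efficiently by reading $z$ and comparing the carrier parities with $G(z)$.

The sets $A_0$ and $A_1$ are more than $2\epsilon$ apart, and their first coordinates are at most $S$. Thus $h$ is $\epsilon$-robustly correct on all but a negligible part of $\tilde D$. It misclassifies all but a negligible part of $D\mid0$. ∎
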